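# On the bandwidth conditions for the strong universal consistency of kernel regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical Nadaraya–Watson estimate is studied for deterministic bandwidths with $h_n\to0$ and $nh_n^d\to\infty$. For regular kernels, a geometric condition on kernel and bandwidths is shown to be necessary and sufficient for strong universal consistency. It determines the bandwidths for which weak universal consistency implies strong universal consistency. The implication holds for all boxed kernels exactly when $h_n,\dots,h_{2n}$ occupy a bounded number of dyadic scales, and this can fail for decreasing bandwidths. It holds for all regular kernels exactly when $h_n,\dots,h_{2n}$ take a bounded number of values, and this fails for $h_n=n^{-\gamma}$. In both cases the additional moment of the response which restores almost sure convergence is determined.

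**Keywords** Regression estimation · Strong universal consistency · Kernel estimates · Bandwidths · Counterexamples

## 1 Introduction

Suppose that a real random variable $Y$ with $\mathbf EY^2<\infty$ is to be predicted from a random vector $X$ in $\mathbb R^d$, and that independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of $(X,Y)$ are available. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. The mean squared prediction error of an estimate $m_n$, built from the first $n$ pairs, exceeds the optimal one by

$$\Delta_n=\int|m_n(x)-m(x)|^2\,\mu(dx).$$

One speaks of **weak universal consistency** if $\mathbf E\Delta_n\to0$ whenever $\mathbf EY^2<\infty$, and of **strong universal consistency** if $\Delta_n\to0$ a.s. whenever $\mathbf EY^2<\infty$.

Our subject is the Nadaraya–Watson estimate

$$m_n(x)=\frac{\sum_{i=1}^nK\left(\frac{x-X_i}{h_n}\right)Y_i}{\sum_{j=1}^nK\left(\frac{x-X_j}{h_n}\right)}\qquad(0/0=0)\tag{1}$$

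with a Borel measurable kernel $K:\mathbb R^d\to[0,\infty)$ and deterministic bandwidths $h_n>0$ such that

$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty.\tag{2}$$

Let $S_r$ be the closed ball of radius $r$ around the origin. The kernel is *boxed* if there are $c_1,c_2,r_1,r_2>0$ with

$$c_1I_{S_{r_1}}\le K\le c_2I_{S_{r_2}}.\tag{3}$$

It is *regular* if the first inequality in (3) holds and $\int\sup_{z\in x+S_{r_1}}K(z)\,dx<\infty$. Regular kernels are bounded and vanish at infinity. Boxed kernels and the Gaussian kernel are regular.

After the fundamental work of Stone (1977), Devroye and Wagner (1980) proved that (2) implies weak universal consistency of (1) for every boxed kernel. Spiegelman and Sacks (1980) treated a version with a modified denominator. Devroye and Krzyżak (1989) showed that (2) implies $\int|m_n-m|\,d\mu\to0$ a.s. for every regular kernel and every distribution with bounded $Y$. Strong $L_1$ consistency under a moment of order larger than one was studied by Zhang (1995). Walk (2002) obtained strong universal consistency for the naive kernel with piecewise constant bandwidths, and Walk (2005) for smooth kernels with a modified denominator. The monograph of Györfi et al. (2002) describes the general theory. For nearest neighbor estimates in metric spaces, counterexamples caused by unbounded responses are given by Györfi et al. (2026).

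The closest earlier result is Theorem 2 of Hansmann, Kohler and Walk (2019). It states that (1) is strongly universally consistent for every boxed kernel if (2) holds and

$$\limsup_{n\to\infty}\frac{\max\{h_n,\dots,h_{2n}\}}{\min\{h_n,\dots,h_{2n}\}}<\infty.\tag{4}$$

Condition (4) is needed neither for weak consistency nor for bounded responses. One may therefore ask whether it can be dropped, and whether the passage from weak to strong consistency extends to regular kernels.

We show that both answers are negative and find the exact limits. For the class of boxed kernels, (4) can be weakened to the requirement that $h_n,\dots,h_{2n}$ occupy a bounded number of dyadic scales, and no further (Theorem 2). For the class of regular kernels, weak universal consistency implies strong universal consistency only if $h_n,\dots,h_{2n}$ take a bounded number of values. Otherwise a smooth perturbation of the Gaussian kernel is a counterexample (Theorem 3). Both results come with exact moment conditions. They rest on a criterion for each individual pair of a regular kernel and a sequence satisfying (2) (Theorem 1).

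The criterion bounds the number of sample points at which one observation can receive more than half of the weight. It is a relative of Stone's (1977) lemma on nearest neighbors, of the star number of Hanneke and Yang (2015), and of the Besicovitch constant, whose role in weak type inequalities for balls was identified by Aldaz (2021). We turn it into an exponential inequality by the forward and backward martingale argument of Aden-Ali et al. (2023); see also Hanneke (2016) on monotone error regions. Then we use Marcinkiewicz's interpolation argument, the dyadic blocks and truncation of Etemadi (1981), as Hansmann et al. (2019) do, and the reduction to bounded responses of Györfi (1991).

We write $I_A$ for the indicator of a set $A$, $|A|$ for its cardinality, $\|x\|$ for the Euclidean norm and $e_1$ for the first unit vector. The support of $K$ is the closure of $\{K>0\}$. The letter $c$ denotes positive constants which may change from line to line and never depend on the distribution of $(X,Y)$.

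Section 2 contains the results and Sect. 3 their proofs.

## 2 Main results

Let $H\subset(0,\infty)$ be finite and nonempty. An *$H$-star of size $N$* consists of points $x_1,\dots,x_N\in\mathbb R^d$ and bandwidths $g_1,\dots,g_N\in H$, with repetitions allowed, such that

$$\sum_{j\ne i}K\left(\frac{x_i-x_j}{g_i}\right)<K\left(\frac{x_i}{g_i}\right)\qquad(i=1,\dots,N).\tag{5}$$

Think of observations at $0,x_1,\dots,x_N$. If the estimate at $x_i$ is computed from the other observations with bandwidth $g_i$, then (5) says that the origin gets more than half of the weight. Every subfamily of a star is a star. Let $s(H)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of $H$-stars, and set

$$\mathcal I_k=\{2^k,\dots,2^{k+1}-1\},\qquad H_k=\{h_n:n\in\mathcal I_k\},\qquad s_k=s(H_k).$$

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ with $\sup_t\varphi(t^2)/\varphi(t)<\infty$. Examples are $1$, $\log\log(e^e+t)$ and $\log(e+t)$. We call (1) *strongly $\varphi$-consistent* if $\Delta_n\to0$ a.s. for every distribution with $\mathbf E\{Y^2\varphi(|Y|)\}<\infty$. For $\varphi=1$ this is strong universal consistency.

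**Theorem 1** *Assume (2).*

*(a) For a regular kernel, the estimate (1) is strongly universally consistent if and only if $\sup_ks_k<\infty$.*

*(b) For a boxed kernel and a gauge $\varphi$, it is strongly $\varphi$-consistent if and only if $\log s_k=O(\varphi(2^k))$.*

*If the condition in (a) or (b) fails, there is a distribution with the respective moment finite, with $X$ discrete and $Y=m(X)\ge0$, such that $\limsup_n\Delta_n=\infty$ a.s. For boxed kernels $X$ can be chosen bounded.*

The two applications involve only the number of values and the number of dyadic scales in a block,

$$v_k=|H_k|,\qquad w_k=|\{\lfloor\log_2h\rfloor:h\in H_k\}|.$$

**Theorem 2** *Assume (2) and let $\varphi$ be a gauge.*

*(a) If $\log w_k=O(\varphi(2^k))$, then (1) is strongly $\varphi$-consistent for every boxed kernel.*

*(b) Otherwise strong $\varphi$-consistency fails for every boxed kernel whose support is not star-shaped with respect to the origin.*

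*In particular, (1) is strongly universally consistent for all boxed kernels if and only if $\sup_kw_k<\infty$.*

**Remark 1** Condition (4) implies $\sup_kw_k<\infty$. The converse is false, as one sees by alternating between $n^{-1/(2d)}$ and $n^{-1/(3d)}$. Under (2) alone we have $w_k\le k+2$ for large $k$. Hence

$$\mathbf E\{Y^2\log\log(e^e+|Y|)\}<\infty$$

implies $\Delta_n\to0$ a.s. for all boxed kernels and all bandwidths satisfying (2).

No gauge of smaller order has this property, even for nonincreasing bandwidths. Set $h_1=1$. For $k=1,2,4,8,\dots$ let $\log_2(1/h_n)$ increase linearly from $k/(4d)$ to $k/(2d)$ as $n$ runs through $\mathcal I_k$, and keep it constant between these blocks. Then $h_n\downarrow0$, $nh_n^d\ge\sqrt n$, and $w_k\ge k/(4d)$ for these $k$.

**Theorem 3** *Assume (2) and let $\varphi$ be a gauge.*

*(a) If $\log v_k=O(\varphi(2^k))$, then (1) is strongly $\varphi$-consistent for every regular kernel for which it is weakly universally consistent.*

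*(b) Otherwise there is an even, infinitely differentiable, regular kernel for which (1) is weakly universally consistent but not strongly $\varphi$-consistent. It can be chosen such that $K(x)\le e^{-\|x\|^2}$, with equality outside a set of arbitrarily small Lebesgue measure.*

*In particular, weak universal consistency implies strong universal consistency for all regular kernels if and only if $\sup_kv_k<\infty$.*

**Remark 2** Since $v_k\le2^k$, part (a) always applies to $\varphi(t)=\log(e+t)$. For $h_n=n^{-\gamma}$ with $0<\gamma<1/d$ we have $v_k=2^k$, and part (b) applies to every gauge of smaller order.

## 3 Proofs

Set $s^*=s(\{1\})$. Rescaling gives $s(\{g\})=s^*$ for every $g>0$. Sorting the points of a star by their bandwidths therefore yields

$$s^*\le s_k\le v_ks^*.\tag{6}$$

### 3.1 Proof of Theorem 1

Lemmas 1–4 give the sufficiency of the conditions, and Lemma 5 gives the counterexamples.

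In Lemmas 1, 2 and 3(b), $H$ is a finite set with $s=s(H)<\infty$. Furthermore, $\nu$ is a nonzero finite sum of point masses on $\mathbb R^d$, each of weight at least one, and $A=\nu(\mathbb R^d)$. Let $B(x_1,\dots,x_q)$ be the set of those $x\in\mathbb R^d$ for which there are $g\in H$ and a rational $t>0$ with

$$\left|\left\{j\le q:K\left(\frac{x-x_j}{g}\right)>t\right\}\right|<s\cdot\nu\left\{z:K\left(\frac{x-z}{g}\right)>st\right\}.\tag{7}$$

This set does not depend on the order of the points, and it can only shrink when points are added.

**Lemma 1** *(a) If $\sum_{j\le q}K((x-x_j)/g)<\int K((x-z)/g)\,\nu(dz)$ for some $g\in H$, then $x\in B(x_1,\dots,x_q)$.*

*(b) For any $x_1,\dots,x_q$, at most $3s^2A$ indices $i$ satisfy $x_i\in B((x_j)_{j\ne i})$.*

*Proof* (a) The integrals over $t\in(0,\infty)$ of the two sides of (7) are the two sides of the assumed inequality. So (7) holds for some $t$. Both sides are right-continuous step functions, hence $t$ can be taken rational.

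(b) Let $V$ be the set of these indices. For $i\in V$ choose $g_i,t_i$ as in (7) and set

$$E_i=\{z:K((x_i-z)/g_i)>st_i\}.$$

For distinct $i,j\in V$ draw an arc from $i$ to $j$ if $K((x_i-x_j)/g_i)>t_i$. The outdegree $d_i$ of $i$ satisfies $d_i<s\nu(E_i)$. In particular $\nu(E_i)>0$, so $\nu(E_i)\ge1$ and $1+2d_i\le3s\nu(E_i)$.

Every nonempty finite directed graph has a vertex whose indegree is at most its outdegree. Select such a vertex, delete it together with all its neighbors, and repeat in the remaining graph. The set $V'$ of selected vertices spans no arc, and $|V|\le\sum_{i\in V'}(1+2d_i)$.

No point $z$ lies in $s+1$ of the sets $E_i$, $i\in V'$. Otherwise the corresponding points $x_i-z$ would form an $H$-star of size $s+1$: the left side of (5) would be at most $st_i$, and the right side would exceed $st_i$. Consequently

$$|V|\le3s\sum_{i\in V'}\nu(E_i)\le3s^2A.\qquad\square$$

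Let $U_1,U_2,\dots$ be independent with distribution $\mu$, and define

$$G_q(g)=\left\{x:\sum_{j=1}^qK\left(\frac{x-U_j}{g}\right)<\int K\left(\frac{x-z}{g}\right)\nu(dz)\right\}.$$

By Lemma 1(a), $G_q(g)\subseteq B_q:=B(U_1,\dots,U_q)$ for all $g\in H$.

**Lemma 2** *For $q\ge1$ and $u>0$,*

$$\mathbf E\{q\mu(B_q)\}\le12s^2A\qquad\text{and}\qquad\mathbf P\{q\mu(B_q)>12s^2A+8u\}\le e^{-u}.$$

*Proof* Set $D=3s^2A$, $\chi_j=I_{\{U_j\in B_{j-1}\}}$ and $\Sigma=\sum_{q/2<j\le q}\chi_j$. A permutation of $U_1,\dots,U_j$ changes neither the joint distribution nor $\chi_{j+1},\dots,\chi_q$. Averaging over these permutations and applying Lemma 1(b) gives

$$\mathbf E\{\chi_j2^{\chi_{j+1}+\dots+\chi_q}\}\le\frac Dj\,\mathbf E\{2^{\chi_{j+1}+\dots+\chi_q}\}.$$

Since $2^{\chi_j}=1+\chi_j$ and $\sum_{q/2<j\le q}1/j\le1$, we obtain $\mathbf E2^\Sigma\le e^D$.

In the forward direction,

$$\mathbf E\{2^{-\chi_j}|U_1,\dots,U_{j-1}\}=1-\mu(B_{j-1})/2\le e^{-\mu(B_{j-1})/2}.$$

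Successive conditioning shows that $2^{-\Sigma}\exp(\frac12\sum_{q/2<j\le q}\mu(B_{j-1}))$ has expectation at most one. The sum has at least $q/2$ terms, each at least $\mu(B_q)$. Thus the Cauchy–Schwarz inequality yields

$$\mathbf Ee^{q\mu(B_q)/8}\le\left(\mathbf E2^\Sigma\right)^{1/2}\left(\mathbf E\{2^{-\Sigma}e^{q\mu(B_q)/4}\}\right)^{1/2}\le e^{D/2}.$$

The assertions follow by the inequalities of Jensen and Markov. $\square$

For boxed kernels the factor $s^2$ can be reduced to a logarithm if the sets $G_q(g)$ are measured individually.

**Lemma 3** *Let $K$ be boxed. With constants depending only on $K$ and $d$:*

*(a) $s_k\le cw_k$ for all $k$. In particular, $s^*<\infty$.*

*(b) For $q\ge1$ and $u>0$,*

$$\mathbf P\left\{\max_{g\in H}q\mu(G_{2q}(g))>c\,(A\log(es)+u)\right\}\le2e^{-u}.$$

*Proof* (a) The points of a star whose bandwidths belong to $[g,2g)$ lie in $S_{2r_2g}$. Cover this ball by at most $c$ sets of diameter at most $r_1g$. If one of the sets contains $N$ of these points, then (3) and (5) give $(N-1)c_1<c_2$. So each dyadic scale contributes a bounded number of points.

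(b) Condition on $U_1,\dots,U_q$ and write $B=B_q$ and $T=q\mu(B)$. By Lemma 2, outside an event of probability at most $e^{-u}$,

$$T\le12s^2A+8u.\tag{8}$$

For $g\in H$ let $\mathcal Q_g$ be the partition of $\mathbb R^d$ into standard dyadic cubes of the largest side length not exceeding $r_1g/\sqrt d$. For a cube $Q$ let $N(Q)$ be the number of the points $U_{q+1},\dots,U_{2q}$ in $Q\cap B$. Let $\mathcal F_g$ consist of the cubes of $\mathcal Q_g$ which meet $G_{2q}(g)$.

For $Q\in\mathcal F_g$, (3) gives $c_1N(Q)<c_2\nu(Q+S_{r_2g})$, and hence also $\nu(Q+S_{r_2g})\ge1$. The sets $Q+S_{r_2g}$, $Q\in\mathcal Q_g$, have bounded overlap. Therefore

$$\sum_{Q\in\mathcal F_g}(2+N(Q))\le cA.\tag{9}$$

Set $L=4\log(es)$. We claim that, with conditional probability at least $1-e^{-u}$, all $g\in H$ and all finite $\mathcal F\subseteq\mathcal Q_g$ satisfy

$$q\sum_{Q\in\mathcal F}\mu(Q\cap B)\le L\sum_{Q\in\mathcal F}(2+N(Q))+2(Te^{-L/2}+u).\tag{10}$$

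The finitely many partitions $\mathcal Q_g$ are nested. Starting with the coarsest, we can assign to each cube $Q$ an interval $J_Q\subseteq[0,\mu(B))$ of length $\mu(Q\cap B)$ so that inclusion and disjointness are preserved. The counts $N(Q)$ have the same joint distribution as the numbers of $q$ independent uniform points of $[0,1]$ in the intervals $J_Q$. It suffices to prove the claim for the latter counts.

Cut $[0,\mu(B))$ into $\lfloor T/L\rfloor$ consecutive segments of length $L/q$ and a shorter remainder. Let $Z$ be the number of segments containing no point. Any $i$ given segments are all empty with probability at most $e^{-iL}$. Expanding the product over the segments gives

$$\mathbf Ee^{LZ/2}\le\mathbf E\prod\left(1+e^{L/2}I_{\{\text{segment is empty}\}}\right)\le(1+e^{-L/2})^{\lfloor T/L\rfloor}\le\exp(Te^{-L/2}).$$

Hence $LZ\le2(Te^{-L/2}+u)$ with probability at least $1-e^{-u}$. The interval $J_Q$ contains at least $q\mu(Q\cap B)/L-2$ whole segments, and at most $N(Q)$ of them are nonempty. Summing over the disjoint intervals $J_Q$, $Q\in\mathcal F$, proves (10).

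Finally, $G_{2q}(g)\subseteq B$, and (8) implies $Te^{-L/2}\le12A+8u$. So (9) and (10) with $\mathcal F=\mathcal F_g$ give the assertion. $\square$

**Lemma 4** *Let $K$ be regular and assume (2).*

*(a) Let $\varphi$ be a gauge. Suppose that for all $\mu$, all $\nu$ as above, all $u>0$ and all $k\ge2$, with $M=2^k$,*

$$\mathbf P\left\{\max_{g\in H_k}M\mu(G_{M/2}(g))>c\,\big(\min\{A\varphi(M),A+k\}+u\big)\right\}\le2e^{-u}.\tag{11}$$

*Then (1) is strongly $\varphi$-consistent.*

*(b) If $s^*<\infty$, then (1) is weakly universally consistent.*

*Proof* For $\beta>0$ let $\Delta_n^\beta$ be the error belonging to the response $YI_{\{|Y|\le\beta\}}$. Let $\tilde m_n$ be the estimate belonging to $\tilde Y=|Y|I_{\{|Y|>\beta\}}$. Then

$$\Delta_n\le3\Delta_n^\beta+3\int\tilde m_n^2\,d\mu+3\mathbf E\tilde Y^2.$$

By the theorem of Devroye and Krzyżak (1989) quoted in Sect. 1 and by boundedness, $\Delta_n^\beta\to0$ a.s. and in the mean. Since $\beta$ is arbitrary, it suffices to prove for responses $Y\ge0$ that

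$$\limsup_n\int m_n^2\,d\mu\le c\,\mathbf E\{Y^2\varphi(Y)\}\quad\text{a.s.}\tag{12}$$

in case (a), and that $\mathbf E\int m_n^2\,d\mu\le c\,\mathbf EY^2$ for $n\ge4$ in case (b).

Let $f_n$ be obtained from $m_n$ by keeping only the odd indices in the numerator. We bound $f_n$; exchanging odd and even gives the same bounds for $m_n-f_n$. Condition on all pairs with odd index, and take $U_j=X_{2j}$.

Fix $k\ge2$ and let $y^*$ be the largest $Y_i$ with odd $i<2M$. We may assume $y^*>0$, since otherwise $f_n=0$ for $n\in\mathcal I_k$. For $l\ge1$ set

$$\tau_l=2^{-l}y^*,\qquad\nu_l=\sum_{i<2M,\ i\text{ odd}}\frac{Y_i}{\tau_l}I_{\{Y_i>\tau_l\}}\delta_{X_i},\qquad A_l=\nu_l(\mathbb R^d).$$

Let $G^l(g)$ be the set $G_{M/2}(g)$ formed with $\nu_l$. The responses not exceeding $\tau_l$ contribute at most $\tau_l$ to $f_n$. Hence $\{f_n>2\tau_l\}\subseteq G^l(h_n)$ for $n\in\mathcal I_k$. As $0\le f_n\le y^*$, this gives

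$$\int f_n^2\,d\mu\le16\sum_{l\ge1}\tau_l^2\,\mu(G^l(h_n))\qquad(n\in\mathcal I_k).\tag{13}$$

We will also use

$$\sum_{l\ge1}\tau_l^2\,\frac{Y_i}{\tau_l}I_{\{Y_i>\tau_l\}}\le2Y_i^2.\tag{14}$$

For (b), apply the first bound of Lemma 2 with $H=\{h_n\}$. By (13) and (14), the conditional expectation of $\int f_n^2\,d\mu$ is at most $cM^{-1}\sum_{i<2M,\ i\text{ odd}}Y_i^2$. This proves (b).

For (a), set $b_k=(y^*)^2/M$ and apply (11) to $\nu_l$ with $u=b_k^{-1/2}+l$. The exceptional events have total conditional probability at most $2\exp(-b_k^{-1/2})\le48b_k^2$.

If $\tau_l>M^{1/4}$, we bound the minimum in (11) by $A_l\varphi(M)$. Every response occurring in $\nu_l$ then satisfies $\varphi(M)\le\varphi(Y_i^4)\le c\varphi(Y_i)$. For the remaining $l$ we bound the minimum by $A_l+k$, and the corresponding $\tau_l^2$ sum to at most $2\sqrt M$. Outside the exceptional events, (13) and (14) now yield

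$$\max_{n\in\mathcal I_k}\int f_n^2\,d\mu\le c\left(\frac1M\sum_{i<2M}Y_i^2\varphi(Y_i)+\frac{k}{\sqrt M}+b_k+\sqrt{b_k}\right).\tag{15}$$

Almost surely $Y_i^2\le i$ for all large $i$. So for all large $k$,

$$b_k^2\le M^{-2}\sum_{i<2M}Y_i^4I_{\{Y_i^2\le2M\}}.$$

The expectations of the right side sum over $k$ to at most $8\mathbf EY^2$. Thus $\sum_kb_k^2<\infty$ a.s. The Borel–Cantelli lemma, applied conditionally on the pairs with odd index, shows that (15) holds a.s. for all large $k$. The strong law of large numbers completes the proof of (12). $\square$

The counterexample puts a large response at the center of a star. Among the many points of the star, one is likely to be missed by the sample although its mass is much larger than $1/n$. The estimate copies the large response to this point as soon as the matching bandwidth is used.

**Lemma 5** *Let $K$ be regular, assume (2), and let $\varphi$ be a gauge. Let $\mathcal I_k'\subseteq\mathcal I_k$ be nonempty, set $s_k'=s(\{h_n:n\in\mathcal I_k'\})$, and suppose that*

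$$\limsup_{k\to\infty}\frac{\log\min\{s_k',2^k\}}{\varphi(2^k)}=\infty.$$

*Then there are $k_1<k_2<\cdots$ and a distribution with $X$ discrete, $Y=m(X)\ge0$ and $\mathbf E\{Y^2\varphi(Y)\}<\infty$ such that*

$$\mathbf P\left\{\max_{n\in\mathcal I'_{k_j}}\Delta_n\ge j\right\}\ge\frac12\quad\text{for all large }j,\tag{16}$$

*and $\limsup_n\Delta_n=\infty$ a.s. If $K$ is boxed, $X$ can be chosen bounded.*

*Proof* Write $M_j=2^{k_j}$ and $N_j=\lfloor\min\{s'_{k_j},M_j\}^{1/4}\rfloor$. Choose the $k_j$ such that

$$\log N_j\ge72j^3\varphi(M_j),\qquad\frac{1+N_j\log N_j}{M_j}\le2^{-j},\qquad N_j^{-2}<\frac{K(0)}{\sup K}.$$

Fix $j$ and abbreviate $M=M_j$, $N=N_j$. Take a star of size $N^4$ with bandwidths in $\{h_n:n\in\mathcal I'_{k_j}\}$, and set

$$\alpha_{il}=\frac{K((x_i-x_l)/g_i)}{K(x_i/g_i)}\qquad(i\ne l).$$

By (5) these numbers sum to less than $N^4$. A uniformly chosen set of $N$ indices contains a given pair with probability at most $N^{-6}$. So there are $N$ indices, which we relabel $1,\dots,N$, with

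$$\alpha_{il}\le N^{-2}\qquad(i,l\le N,\ i\ne l).\tag{17}$$

By (17) and the choice of $N$, the points $0,x_1,\dots,x_N$ are distinct.

Set $F_0=\{0\}$ and $F_j=z_j+\{0,x_1,\dots,x_N\}$, where the star depends on $j$. We choose the shifts $z_j$ such that the sets $F_j$ are disjoint and, for every $j\ge1$,

$$K\left(\frac{z_j+x_i-z}{g_i}\right)\le\frac1{2M}K\left(\frac{x_i}{g_i}\right)\qquad\Big(i\le N,\ z\in\bigcup_{j'\ne j}F_{j'}\Big).\tag{18}$$

This can be done inductively. Each new shift is subject to finitely many conditions, and they hold for large $\|z_j\|$ because $K$ vanishes at infinity.

If $K$ is boxed, we can instead take $z_j=2^{-j}e_1$, after choosing $k_j$ so large that $r_2\max H_{k_j}\le2^{-j}/10$. Then $F_j\subseteq z_j+S_{2^{-j}/10}$, the left side of (18) is zero, and $\bigcup_jF_j$ is bounded.

Give mass $1/M$ to $z_j$ and mass $(\log N)/(8M)$ to each point $z_j+x_i$. Do this for all $j$ and put the remaining mass at the origin. Let $Y=m(X)$, where

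$$m(z_j)=y_j:=\left(\frac{M_j}{j^2\varphi(M_j)}\right)^{1/2}$$

and $m=0$ elsewhere. Since $y_j\le M_j$, we have $\mathbf E\{Y^2\varphi(Y)\}\le\sum_jj^{-2}<\infty$.

For fixed $j$ consider three events.

1. The point $z_j$ occurs among $X_1,\dots,X_M$. This has probability at least $1-1/e$.
2. Some point $z_j+x_i$ does not occur among $X_1,\dots,X_{2M}$. Each of these points is missed with probability at least $N^{-1/2}$, and the corresponding indicators are pairwise negatively correlated. By Chebyshev's inequality the event has probability at least $1-N^{-1/2}$.
3. At most $N^2$ of $X_1,\dots,X_{2M}$ lie in $F_j\setminus\{z_j\}$. By Markov's inequality this has probability at least $1-(\log N)/(4N)$.

For large $j$ all three occur with probability at least $1/2$. In that case let $z_j+x_i$ be a missed point and choose $n\in\mathcal I'_{k_j}$ with $h_n=g_i$. Let $r\ge1$ be the number of $X_1,\dots,X_n$ equal to $z_j$. By (17) and (18), the denominator of $m_n(z_j+x_i)$ is at most $(r+2)K(x_i/g_i)$. The numerator is at least $ry_jK(x_i/g_i)$. As $m(z_j+x_i)=0$, we get

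$$\Delta_n\ge\frac{y_j^2}{9}\cdot\frac{\log N}{8M}\ge j.$$

This proves (16), so $\{\limsup_n\Delta_n=\infty\}$ has probability at least $1/2$. This event is invariant under finite permutations of the data. By the Hewitt–Savage law its probability is one. $\square$

*Proof of Theorem 1* (a) If $\sup_ks_k<\infty$, Lemma 2 with $H=H_k$ gives (11) for $\varphi=1$, and Lemma 4 applies. If $\sup_ks_k=\infty$, then $\limsup_ks_k=\infty$, because by (6) the $s_k$ are either all finite or all infinite. So Lemma 5 applies with $\varphi=1$ and $\mathcal I_k'=\mathcal I_k$.

(b) For any kernel with $s^*<\infty$, we may apply Lemma 2 to each singleton $\{g\}\subseteq H_k$. A union bound gives, with $M=2^k$,

$$\mathbf P\left\{\max_{g\in H_k}M\mu(G_{M/2}(g))>c\,(A+\log v_k+u)\right\}\le e^{-u}.\tag{19}$$

By Lemma 3(a) this holds for boxed kernels.

Suppose that $\log s_k=O(\varphi(2^k))$. If $A+k\le A\varphi(M)$, then (11) follows from (19) and $\log v_k\le k$. Otherwise it follows from Lemma 3(b) with $q=M/4$. Hence Lemma 4 yields strong $\varphi$-consistency.

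If $\log s_k/\varphi(2^k)$ is unbounded, then Lemma 5 applies with $\mathcal I_k'=\mathcal I_k$, since $s_k\le c2^k$ by Lemma 3(a). $\square$

### 3.2 Proof of Theorem 2

Part (a) follows from Lemma 3(a) and Theorem 1(b). Part (b) follows from Theorem 1(b) and the next lemma.

**Lemma 6** *If $K$ is boxed and its support is not star-shaped with respect to the origin, then $s_k\ge cw_k$ for all $k$.*

*Proof* There are a point $y$ of the support and $a\in(0,1)$ such that $ay$ lies outside the support. The complement of the support is open, so after moving $y$ slightly we may assume $K(y)>0$. Then

$$b=\inf\{t>a:K(ty)>0\}$$

satisfies $a<b\le1$, and $K(ty)=0$ for $a\le t<b$. Fix an integer $p\ge1$ with

$$b(1-2^{-p})\ge a\quad\text{and}\quad b(2^p-1)\|y\|>r_2.$$

By taking one bandwidth from every $(p+1)$st occupied scale, we find $g_1<\dots<g_N$ in $H_k$ with $N\ge w_k/(p+1)$ and $g_{i+1}\ge2^pg_i$. Choose $t\ge b$ with $K(ty)>0$, so close to $b$ that $t(1-g_1/g_N)<b$. Set $x_i=tg_iy$. Then $K(x_i/g_i)>0$ and

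$$\frac{x_i-x_j}{g_i}=t\left(1-\frac{g_j}{g_i}\right)y.$$

For $j<i$ the coefficient of $y$ lies in $[a,b)$. For $j>i$ the vector has norm larger than $r_2$. So the left side of (5) vanishes, and we have an $H_k$-star of size $N$. $\square$

**Remark 3** Monotonicity of $K$ along rays does not prevent the failure. Let $d=2$ and let $K$ be the indicator of $[-1,1]^2\cup[0,3]^2\cup[-3,0]^2$. If $g_{i+1}\ge4g_i$, the points $x_i=(2g_i,g_1/i)$ form a star. Thus $s_k\ge w_k/3$, and the conclusion of Theorem 2(b) holds for this kernel too.

### 3.3 Proof of Theorem 3

(a) If $s^*=\infty$, Lemma 5 with $\varphi=1$ and $\mathcal I_k'=\{2^k\}$ gives a distribution with $\mathbf EY^2<\infty$ for which $\mathbf E\Delta_n$ does not tend to zero. So weak universal consistency implies $s^*<\infty$, and (19) holds. Since $A\ge1$, the hypothesis gives

$$A+\log v_k\le c\min\{A\varphi(2^k),A+k\}.$$

Hence (11) holds and Lemma 4 applies.

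(b) We cut holes into the Gaussian kernel. They will create large stars when different bandwidths are combined, but not for a single bandwidth.

Choose $k_1<k_2<\cdots$ with $v_{k_l}\ge4$ and $\log v_{k_l}/\varphi(2^{k_l})\to\infty$. At stage $l$ take distinct $g_1,\dots,g_N\in H_{k_l}$ with $N\ge v_{k_l}/2$ such that all $\lfloor\log_2g_i\rfloor$ have the same parity. No two of them have ratio $2$. Consider the linear forms

$$\xi\mapsto\pm\frac{\xi_i-\xi_j}{g_i}\qquad(\xi\in\mathbb R^N,\ i\ne j).\tag{20}$$

No sum of three of these forms, repetitions allowed, vanishes identically. In such a sum every index that occurs would have to occur in at least two forms. So the three pairs $\{i,j\}$ would coincide or form a triangle. If they coincide, cancellation requires two bandwidths with ratio $2$. If they form a triangle, cancellation requires three equal denominators. As the $g_i$ are distinct, one index would then belong to all three pairs, which is impossible.

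Let $R\ge1$ be such that $S_R$ contains all balls and all points $x_i/g_i$ constructed at earlier stages. Choose $\xi$ such that every sum of one, two or three forms (20) either vanishes identically or has absolute value larger than $2R+3$ at $\xi$. For this it suffices to take a large multiple of a point outside finitely many hyperplanes.

Set $x_i=\xi_ie_1$. The balls of stage $l$ are the closed balls of a common radius $\rho_l\in(0,1]$ around the points $\pm(x_i-x_j)/g_i$, $i\ne j$. Adding the same large number to all $\xi_i$ does not change the values of (20). We use this to move all points $x_i/g_i$ outside the balls constructed so far. By the choice of $R$, later balls miss these points as well.

Let $W$ be the union of the balls of all stages. It is symmetric and disjoint from $S_2$, and every bounded set meets only finitely many of the balls. Its Lebesgue measure is as small as we wish if the $\rho_l$ are small enough. Moreover,

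$$z+z'+z''\ne0\qquad(z,z',z''\in W).\tag{21}$$

To see this, consider the latest stage contributing one of the three points. The points from earlier stages have a sum of norm at most $2R$. The points from the latest stage have a sum of norm larger than $2R$, unless there are exactly two of them and their forms cancel. In that case their sum has norm at most $2$, whereas the third point lies outside $S_2$.

Take an even, infinitely differentiable function $\psi:\mathbb R^d\to[0,1]$ which equals one outside $W$ and zero at the centers of the balls. Then

$$K(x)=\psi(x)e^{-\|x\|^2}$$

is a regular kernel. The points of stage $l$ satisfy $K(x_i/g_i)>0$ and $K((x_i-x_j)/g_i)=0$ for $j\ne i$. Thus $\min\{s_{k_l},2^{k_l}\}\ge v_{k_l}/2$, and by Lemma 5 the estimate is not strongly $\varphi$-consistent.

It remains to prove weak universal consistency. As in Stone (1977), cover $\mathbb R^d$ by a finite number $\gamma_d$ of cones in which any two nonzero vectors enclose an angle of at most $\pi/3$. Within each cone,

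$$\|y\|\le\|x\|\quad\text{implies}\quad\|x-y\|\le\|x\|.\tag{22}$$

Let $x_i,x_j$, $i\ne j$, be points of a $\{1\}$-star in the same cone, with $\|x_j\|\le\|x_i\|$. If $x_i-x_j\notin W$, then (22) gives $K(x_i-x_j)\ge K(x_i)$, contrary to (5). So all differences of star points within one cone belong to $W$. By (21), no cone contains three points of the star. Hence $s^*\le2\gamma_d$, and Lemma 4(b) completes the proof. $\square$

**Remark 4** If a regular kernel is a nonincreasing function of $\|x\|$, then (22) shows that no cone contains two points of a star, whatever the bandwidths are. So $s_k\le\gamma_d$, and Theorem 1 gives strong universal consistency under (2) alone. This includes the unperturbed Gaussian kernel, about which Hansmann et al. (2019, Remark 4) asked.
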